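\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\mode}{mode}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\simplex}{\Delta_{\Y}}
\newcommand{\Lsq}{L^{2}_{\varphi}}
\newcommand{\noiselink}{\psi^{P,\alpha}}
\newcommand{\maplink}{\psi^{\varphi}}

\title{Partial Consistency of Polytope Embeddings\\ via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
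\maketitle

\begin{abstract}
A common way to classify among $n$ outcomes is to place them at the vertices of a polytope in $\reals^d$, with $d\ll n$, and minimize square loss.
Nueve, Waggoner, Kimpara, and Finocchiaro proved that every such surrogate is calibrated for the 0-1 loss when the label noise is low enough.
We prove their theorem, for the same loss and link, with one chain of triangle inequalities.
The proof allows every noise level below $s/(s+D)$, where $s$ and $D$ are the smallest and largest distances between vertices in an arbitrary norm.
The $\ell_\infty$ norm immediately gives their bounds for the cube and the permutahedron, and a norm adapted to the polytope gives the exact threshold for every embedding.
We also give short proofs of their companion theorems on strict calibration regions, hallucinations, and multiple problem instances.
\end{abstract}

\section{Introduction}

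A multiclass classifier is usually trained by minimizing a convex \emph{surrogate loss} over reports in $\reals^d$, after which a \emph{link} turns each report into a label.
For this procedure to be consistent under every distribution on $n$ labels, one needs $d\ge n-1$ \citep{ramaswamy2016}.
When $n$ is large, it is natural to use a smaller $d$ and ask for consistency only when one label carries most of the probability.
\citet{agarwal2015} showed that logarithmic dimension can suffice under such \emph{low-noise} assumptions.

\citet{nueve2024} study this trade-off for square loss with an arbitrary polytope embedding.
Their central positive result \citep[\S4.1]{nueve2024} is that \emph{every} embedding is calibrated under some low-noise assumption.
Their proof first builds a strict calibration region around each vertex, using the edges of the polytope and the images of the level sets of the mode.
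It passes from convergent sequences of reports to calibration by a theorem of \citet{agarwal2015}.
Finally, it shrinks the noise level until all low-noise distributions embed into these regions.
The resulting noise level is not explicit.

We show that all of these steps can be dropped.
A strict calibration region must account for every distribution embedded into it, however noisy.
The theorem only needs low-noise distributions with different modes to be kept apart from \emph{each other}, and the triangle inequality does that.

The tools we use are standard.
Our estimate adapts the half-minimum-distance argument for decoding \citep{hamming1950}, familiar in classification from error-correcting output codes \citep{dietterich1995,allwein2000}.
Expressing calibration through distances between sets is also known; see \citet{nowak2019}.
Two earlier results are especially close.
\citet[\S4.2]{nueve2024} prove, again via \citep{agarwal2015}, that calibration holds whenever certain shrunken copies of the polytope are disjoint.
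They apply this criterion to two examples, though not in their general existence proof; we work with the same copies.
\citet{zhang2025} prove a linear excess risk bound for square loss and nearest-neighbor decoding under a Massart condition.
Their noise condition is on the gap between the top two probabilities, and their labels must be unit vectors of small enough coherence, which excludes, for example, the vertices of a centered cube.

We first prove the low-noise theorem with an explicit noise level and calibration gap (Theorem~\ref{thm:main}).
Its only input is the bias--variance identity~\eqref{eq:bv}.
By choosing the norm, we then obtain the cube and permutahedron bounds (Corollary~\ref{cor:examples}) and the exact threshold for any polytope (Proposition~\ref{prop:sharp}).
Finally, we reprove the remaining theorems of \citep{nueve2024} (Theorems~\ref{thm:strict}, \ref{thm:hal}, and~\ref{thm:multi}), none of which is needed for Theorem~\ref{thm:main}.

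\section{Background and Notation}

We keep the setting of \citep{nueve2024}.
The label set $\Y$ has $n\ge2$ elements, $\simplex$ is the simplex of distributions on $\Y$, and $\delta_y$ is the point mass at $y$.
The labels minimizing expected 0-1 loss under $p$ form the set $\mode(p):=\argmax_y p_y$.
We write $B_r(u)$ for the open Euclidean ball of radius $r$ about $u$, and $\Proj_C$ for Euclidean projection onto a closed convex set $C$.
A link is any map $\psi:\reals^d\to\Y$.
Ties in the definition of a link may be broken by any fixed rule.

\subsection{Calibration}

Calibration asks that reports linked to a wrong label have expected loss bounded away from the optimum.

\begin{definition}[Calibration]
For a loss $L:\reals^d\times\Y\to\reals$ and a link $\psi$, the pair $(L,\psi)$ is \emph{$\ell_{0-1}$-calibrated over} $\mathcal P\subseteq\simplex$ if every $p\in\mathcal P$ satisfies
\[
\inf_{u:\,\psi(u)\notin\mode(p)}\E_{Y\sim p}[L(u,Y)]\;>\;\inf_{u\in\reals^d}\E_{Y\sim p}[L(u,Y)].
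\]
\end{definition}

\subsection{Polytope Embeddings and Square Loss}

\begin{construction}[Polytope Embedding and Induced Loss \citep{nueve2024}]
Let $P\subset\reals^d$ be a polytope with $n$ vertices $v_y$, $y\in\Y$.
For any $c>0$ and $f:\Y\to\reals_+$, the embedding $\varphi:\simplex\to P$ and its induced loss are
\[
\varphi(p):=\sum_{y\in\Y}p_yv_y,\qquad \Lsq(u,y):=\tfrac1c\|u-v_y\|_2^2+f(y).
\]
\end{construction}

Write $u-v_Y=(u-\varphi(p))+(\varphi(p)-v_Y)$ and expand the square.
The cross term has mean zero under $p$, which gives the bias--variance identity
\begin{equation}\label{eq:bv}
\E_{Y\sim p}[\Lsq(u,Y)]-\E_{Y\sim p}[\Lsq(\varphi(p),Y)]=\tfrac1c\|u-\varphi(p)\|_2^2 .
\end{equation}
Thus $\varphi(p)$ is the unique optimal report.
We call the quantity in \eqref{eq:bv} the \emph{excess loss} of $u$.

\section{Low-Noise Calibration via the Triangle Inequality}\label{sec:lownoise}

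In this section we prove the main theorem (\S~\ref{sec:main}), apply it to two standard embeddings (\S~\ref{sec:examples}), and show that its bound is exact for a suitable norm (\S~\ref{sec:sharp}).

\subsection{Calibration of an Arbitrary Embedding}\label{sec:main}

\begin{definition}[Low-Noise Set and Link \citep{nueve2024}]
For $\alpha\in[0,\frac12)$, let
\[
\Theta_\alpha:=\{p\in\simplex\mid \max_y p_y\ge1-\alpha\},\qquad P^y_\alpha:=(1-\alpha)v_y+\alpha P .
\]
The link $\noiselink$ sends $u$ to a label $y$ whose set $P^y_\alpha$ is nearest to $u$ in Euclidean distance.
\end{definition}

The distributions with $p_y\ge1-\alpha$ are those of the form $(1-\alpha)\delta_y+\alpha q$ with $q\in\simplex$.
Each has $y$ as its only mode, and $P^y_\alpha$ is their image under $\varphi$.

Fix a norm $\|\cdot\|$ on $\reals^d$, scaled so that $\|\cdot\|\le\|\cdot\|_2$.
The Euclidean norm itself is enough to obtain the theorem of \citep[\S4.1]{nueve2024}.
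Let
\[
s:=\min_{y\ne z}\|v_y-v_z\|,\qquad D:=\max_{a,b\in P}\|a-b\| .
\]
Since $0<s\le D$, the ratio $s/(s+D)$ lies in $(0,\frac12]$.
It does not depend on the scaling of the norm.

\begin{theorem}\label{thm:main}
For every polytope embedding $\varphi$ and every $\alpha\in[0,\frac{s}{s+D})$, the pair $(\Lsq,\noiselink)$ is $\ell_{0-1}$-calibrated over $\Theta_\alpha$.
Specifically, under any $p\in\Theta_\alpha$, every report linked to a wrong label has excess loss at least $g^2/(4c)$, where $g:=(1-\alpha)s-\alpha D>0$.
\end{theorem}

\begin{proof}
Let $p_y\ge1-\alpha$, so that $\varphi(p)=(1-\alpha)v_y+\alpha a\in P^y_\alpha$ for some $a\in P$.
Suppose $\noiselink(u)=z\ne y$, and let $w=(1-\alpha)v_z+\alpha b$, with $b\in P$, be the point of $P^z_\alpha$ nearest to $u$.
Because the link chose $z$, we have $\|u-w\|_2\le\|u-\varphi(p)\|_2$.
Hence
\begin{equation}\label{eq:chain}
2\|u-\varphi(p)\|_2\;\ge\;\|\varphi(p)-w\|_2\;\ge\;\|(1-\alpha)(v_y-v_z)+\alpha(a-b)\|\;\ge\;g .
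\end{equation}
By \eqref{eq:bv}, the excess loss of $u$ is at least $g^2/(4c)$.
\end{proof}

The statement in \citep[\S4.1]{nueve2024} is that this pair is calibrated over $\Theta_\alpha$ for some $\alpha\in[0,\frac12)$.
Theorem~\ref{thm:main} supplies an explicit interval of such $\alpha$, of positive length.
It also gives a rate.
The excess 0-1 loss is zero when the link is right and at most one otherwise, so on $\Theta_\alpha$ it is at most $4c/g^2$ times the excess surrogate loss.

\subsection{The Unit Cube and the Permutahedron}\label{sec:examples}

The following two bounds have separate geometric proofs in \citep{nueve2024}.
Both are Theorem~\ref{thm:main} in the $\ell_\infty$ norm.
Note that by convexity, $D$ is always attained at a pair of vertices.

\begin{corollary}[{\citep[\S4.2]{nueve2024}}]\label{cor:examples}
The pair $(\Lsq,\noiselink)$ is $\ell_{0-1}$-calibrated over $\Theta_\alpha$ in each of these cases:
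\begin{enumerate}
\item[(a)] the vertex set of $P$ is $\{-1,1\}^d$, and $\alpha\in[0,\frac12)$;
\item[(b)] the vertices of $P$ are the permutations of $t\,(0,1,\dots,d-1)$, where $t>0$ and $d\ge2$, and $\alpha\in[0,\frac1d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the $\ell_\infty$ norm, we have $s=D=2$ in case (a), and $s=t$, $D=(d-1)t$ in case (b).
\end{proof}

\subsection{The Exact Noise Threshold}\label{sec:sharp}

We next show that nothing is lost in the range of $\alpha$ if the norm is well chosen.
The set $P-P=\{a-b\mid a,b\in P\}$ is compact, convex, and symmetric about the origin, so it is the unit ball of a norm on its linear span.
Extend this in any way to a norm $\|\cdot\|_P$ on $\reals^d$.
In this norm $D=1$, so the bound of Theorem~\ref{thm:main} is
\[
\alpha_P:=\frac{s_P}{1+s_P},\qquad\text{where } s_P:=\min_{y\ne z}\|v_y-v_z\|_P .
\]
Up to a factor of two, $\|a-b\|_P$ is the \emph{relative distance} of convex geometry, where its connection to non-overlapping homothetic copies is well known; see \citet{langi2003}.

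\begin{proposition}\label{prop:sharp}
For $\alpha\in[0,\frac12)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\alpha<\alpha_P$;
\item[(ii)] $(\Lsq,\noiselink)$ is $\ell_{0-1}$-calibrated over $\Theta_\alpha$;
\item[(iii)] $(\Lsq,\psi)$ is $\ell_{0-1}$-calibrated over $\Theta_\alpha$ for some link $\psi$;
\item[(iv)] the sets $P^y_\alpha$ are pairwise disjoint.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i).
Theorem~\ref{thm:main}, applied with a rescaling of $\|\cdot\|_P$, gives (ii) and therefore (iii).
The last inequality of \eqref{eq:chain} holds for all $y\ne z$ and $a,b\in P$, which gives (iv).

If (i) fails, then $(1-\alpha)s_P\le\alpha$.
Thus $(1-\alpha)(v_y-v_z)=\alpha(b-a)$ for some $y\ne z$ and $a,b\in P$.
The point $u=(1-\alpha)v_y+\alpha a$ then lies in $P^y_\alpha\cap P^z_\alpha$, so (iv) fails.
This $u$ is optimal for a distribution in $\Theta_\alpha$ whose only mode is $y$, and for another whose only mode is $z$.
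Any link is wrong for one of them, so (ii) and (iii) fail as well.
\end{proof}

The implication (iv)$\Rightarrow$(ii) is the disjointness criterion of \citep[\S4.2]{nueve2024}, which is therefore also a consequence of Theorem~\ref{thm:main}.

\section{Calibration Regions and Hallucination Regions}

We now drop the noise assumption and revisit two further theorems of \citep{nueve2024}.
One finds optimal reports that are always linked correctly (\S~\ref{sec:strict}), and the other finds optimal reports that may be linked to an impossible label (\S~\ref{sec:hal}).
Both involve the sets
\[
Q_y:=\conv\{v_z\mid z\ne y\}=\{\varphi(p)\mid p\in\simplex,\ p_y=0\}.
\]

\subsection{Strict Calibration Regions}\label{sec:strict}

\begin{definition}[MAP Link, Strict Calibration Region \citep{nueve2024}]
The MAP link $\maplink$ sends $u$ to a label $y$ minimizing $\|\Proj_P(u)-v_y\|_2$.
A set $R\subseteq P$ is a \emph{strict calibration region} for $(\Lsq,\psi)$ if this pair is $\ell_{0-1}$-calibrated over $\varphi^{-1}(R)$.
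\end{definition}

Let $h:=\min_y\min_{w\in Q_y}\|w-v_y\|_2$.
Each $v_y$ is a vertex of $P$, so it lies outside the compact set $Q_y$, and $h>0$.

\begin{theorem}[{Explicit form of \citep[\S3.3]{nueve2024}}]\label{thm:strict}
The set $R:=P\cap\bigcup_yB_{h/2}(v_y)$ is a strict calibration region for $(\Lsq,\maplink)$.
Moreover, $R=\varphi(\mathcal P)$ for a set $\mathcal P$ of positive Lebesgue measure in $\simplex$.
\end{theorem}

\begin{proof}
Suppose $\varphi(p)\in B_{h/2}(v_y)$, and write $\varphi(p)=p_yv_y+(1-p_y)w$ with $w\in Q_y$.
Then $(1-p_y)h\le\|\varphi(p)-v_y\|_2<h/2$, so $p_y>\frac12$ and $y$ is the mode.
Projection onto $P$ fixes $v_y$ and does not increase distances, so it maps $B_{h/2}(v_y)$ into itself.
All other vertices are at least $h$ from $v_y$, so $\maplink=y$ on this ball.
As the ball is an open neighborhood of $\varphi(p)$, \eqref{eq:bv} gives calibration at $p$.
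Finally, $\mathcal P:=\varphi^{-1}(R)$ is nonempty and relatively open in $\simplex$, and its image is $R$.
\end{proof}

\subsection{Hallucination Regions}\label{sec:hal}

\begin{definition}[Hallucination Region \citep{nueve2024}]
The \emph{hallucination region} $\mathcal H$ of $(\Lsq,\psi)$ consists of the reports $u$ that are optimal for some $p\in\simplex$ with $p_{\psi(u)}=0$.
\end{definition}

The next theorem is proved in \citep[\S3.2]{nueve2024} for the MAP link, using Helly's theorem.
The linear dependence argument of \citet{radon1921}, from which Helly's theorem is usually derived, already suffices.

\begin{theorem}\label{thm:hal}
For any link $\psi$, we have $\mathcal H=\bigcup_y\big(Q_y\cap\psi^{-1}(y)\big)$.
If $d<n-1$, then $\mathcal H\ne\varnothing$.
\end{theorem}

\begin{proof}
By \eqref{eq:bv}, $u$ is optimal for $p$ exactly when $u=\varphi(p)$.
So $u\in\mathcal H$ exactly when $u\in Q_{\psi(u)}$, which is the formula.
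If $n>d+1$, the vectors $(v_y,1)\in\reals^{d+1}$ are linearly dependent: some $\lambda\ne0$ has $\sum_y\lambda_yv_y=0$ and $\sum_y\lambda_y=0$.
After scaling, the positive and negative parts of $\lambda$ are distributions $p,q$ with disjoint supports and a common image $u=\varphi(p)=\varphi(q)$.
At least one of them gives probability zero to $\psi(u)$, so $u\in\mathcal H$.
\end{proof}

\section{Eliciting the Mode with Multiple Problem Instances}

The last theorem of \citep{nueve2024} recovers the mode on the whole simplex by combining the optimal reports of several low-dimensional losses.
By \eqref{eq:bv}, their definition takes the following form.

\begin{definition}[Polytope Elicitability \citep{nueve2024}]
For $d<n-1$, the mode is \emph{$(n,d,m)$-polytope elicitable} if there are $m$ distinct polytope embeddings $\varphi_j:\simplex\to\reals^d$, and maps $\psi_j$ from $\reals^d$ to arbitrary report sets, such that the values $\psi_j(\varphi_j(p))$ together determine $\mode(p)$ for all $p\in\simplex$.
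\end{definition}

Let $n=2d$.
Following \citep{nueve2024}, split $\Y$ into pairs $(a_i,b_i)$, $i=1,\dots,d$, and place $a_i$ and $b_i$ at the vertices $e_i$ and $-e_i$ of the cross-polytope.
Then $\varphi(p)_i=p_{a_i}-p_{b_i}$.
Their link reports, for each $i$, which of $\pm e_i$ is nearer to $u$, which amounts to reporting $\operatorname{sign}(u_i)\in\{-1,0,1\}$.
We call this a \emph{comparison instance}.
They prove elicitability for some $m$ between $2d-1$ and $d(2d-1)$ \citep[\S5]{nueve2024}.
The classical round-robin schedule (see \citep{wallis1997}) attains the lower end.

\begin{theorem}\label{thm:multi}
For $d\ge2$, the mode is $(2d,d,2d-1)$-polytope elicitable using comparison instances.
\end{theorem}

\begin{proof}
Identify $\Y$ with $\mathbb Z_{2d-1}\cup\{\infty\}$.
For $j\in\mathbb Z_{2d-1}$, let instance $j$ use the pairs $(j,\infty)$ and $(j+i,j-i)$, $i=1,\dots,d-1$.
These pairs partition $\Y$, and different $j$ give different partitions.
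A residue $a$ meets $\infty$ in instance $a$.
Distinct residues $a,b$ meet in the instance with $2j=a+b$, which exists because $2d-1$ is odd.
The reports therefore give the sign of every difference $p_a-p_b$, and hence the mode.
\end{proof}

\section{Discussion and Conclusion}

Low-noise calibration of a polytope embedding comes down to comparing two lengths.
The dominant labels of two distributions separate their embeddings by at least $(1-\alpha)s$, and the remaining probability can undo at most $\alpha D$ of that separation.
In the norm with unit ball $P-P$, this comparison decides exactly which noise levels $\alpha<\frac12$ the embedding tolerates.
The proof of Theorem~\ref{thm:main} never uses that the $v_y$ are extreme points, so it applies to any $n$ distinct points, with $P$ their convex hull.

Two questions remain outside our scope.
We have not optimized the calibration gap $g^2/(4c)$.
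In addition, Proposition~\ref{prop:sharp} concerns a fixed embedding under square loss, so it leaves open which embedding, or which other convex surrogate, tolerates the most noise for given $n$ and $d$.

\end{document}
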